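# A Short Analysis of a Corrected Divide-and-Conquer Construction of Low Fan-out Publish/Subscribe Overlays

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MinMax-TCO problem asks for an overlay of least maximum degree in which the subscribers of every topic induce a connected subgraph. Chen, Vitenberg and Jacobsen gave a divide-and-conquer algorithm for it, DCBR-M, with guarantees on correctness, degree and running time. Their degree bound rests on the matching-based analysis of a greedy algorithm by Onus and Richa. We replace that analysis by a single charging argument that uses no matchings and no outside results.

We prove all three guarantees, with the original bounds, for DCBR-M with three small corrections. Two of them align the pseudocode with its authors' own definitions and hypotheses, and the third is a one-line fallback. None can be dropped. In particular, without the fallback the stated degree bound is false, however the greedy algorithm breaks ties.

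## I. Introduction

In topic-based publish/subscribe (pub/sub), a message must reach every node that subscribes to its topic. A *topic-connected overlay* (TCO) lets the subscribers relay the message among themselves. Links are costly to maintain, so one wants a TCO of small maximum degree. This is the MinMax-TCO problem of Onus and Richa [2], whose greedy algorithm, called GM-M in [1], has a logarithmic approximation ratio.

Chen, Vitenberg and Jacobsen [1] accelerate the construction as follows. Nodes with more than $\eta$ topics form the *bulk* set $B$. The remaining *lightweight* nodes $L$ are split into $p$ parts, and GM-M builds a TCO on each part. A last run of GM-M connects $BR=B\cup R$, where $R$ consists of representatives of the parts. The main result of [1], stated there as Lemmas 14–16, is that this algorithm, DCBR-M, outputs a TCO of maximum degree

$$O\big(\eta+D_{OPT}(BR)\log(|BR||T|)\big)$$

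in time $O\big(|T|((|B|+|R|)^4+|L|^4/p^3)\big)$. Here $T$ is the topic set and $D_{OPT}(U)$ is the least maximum degree of a TCO on the node set $U$.

The difficulty lies in the degree bound. Its logarithmic term is imported from [2], where each phase of GM-M is compared with a best matching, and that matching with the optimal overlay. We compare the phase directly with the whole optimal overlay. This gives one inequality: *the work left after a phase is at most $2D_{OPT}$ times the work done in it*. The logarithmic bound follows at once, from any initial edge set.

The term $\eta$ comes from Lemma 5 of [1], which asserts without proof that GM-M has degree $O(\eta)$ when no node has more than $\eta$ topics. We show that this assertion is false under every tie-breaking rule, and so is the degree bound for the algorithm as printed. We restore the bound by letting a part fall back to one path per topic when its greedy degree exceeds $2\eta$. We also correct two details of the combine phase. For the corrected algorithm we prove the original bounds for every instance, every balanced partition and every way of breaking ties.

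Sections III and IV-A to IV-C contain the entire proof. Section V gives the counterexamples and is not used in the proof.

## II. Related Work

Chockler et al. [3] introduced TCO design with the number of edges as the objective. Measuring progress by counting topic-connected components is their idea. Hosoda et al. [4] study the approximability of that version, and Chen, Tock and Jacobsen [5] analyze greedy algorithms for partial TCOs under degree budgets.

The closest work is that of Onus and Richa [2], whose analysis of GM-M is the simplest earlier one we know. It has three steps:

1. An edge coloring splits an optimal overlay of degree $D$ into $D+1$ matchings.
2. A separate lemma shows that each greedy matching makes at least one third of the progress of a best matching.
3. A set-cover calculation bounds the number of phases.

To reuse this analysis, [1] pads the phases of GM-M with edges of zero contribution. It states the extension to a nonempty initial edge set without proof. Our argument replaces the first two steps by one charge, needs no padding, and includes the extension.

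The ingredients are classical. Charging an optimal edge to the first greedy edge that touches it is the usual analysis of greedy weighted matching [6]. Bounding the remaining gap by marginal values at the greedy solution is standard in submodular optimization [7], [8]. Our observation is that the edges being charged need not form a matching, and neither need the edges that pay. The fallback is essentially the ring-per-topic baseline of [1]. Our main counterexample uses the familiar set system of low-degree polynomials [9].

## III. Background

An instance has a node set $V$, a nonempty topic set $T$, and a subscription $T_v\subseteq T$ for each $v\in V$. Fix a nonempty $U\subseteq V$ and a set $E$ of edges on $U$, and write $\Delta(E)$ for its maximum degree. A *$t$-component* is a connected component of the subgraph of $(U,E)$ induced by the subscribers of $t$. The *deficit* of $E$ is

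$$\Phi(E)=\sum_t\big(\text{number of $t$-components}-1\big),$$

where the sum is over topics with a subscriber in $U$. It is an integer with $0\le\Phi(E)<|U||T|$, and $E$ is a TCO on $U$ exactly when $\Phi(E)=0$.

The *contribution* $c_E(vw)$ of a pair is the number of topics $t\in T_v\cap T_w$ for which $v$ and $w$ lie in different $t$-components. Adding a pair to $E$ lowers the deficit by exactly its contribution. Since components only merge, **contributions never increase as edges are added**.

GM-M adds only pairs of positive contribution. It takes a best pair among those that do not raise the maximum degree or, if there is none, a best pair overall. Algorithm 1 is this rule with the steps grouped into phases by the resulting maximum degree. In phase $k$, a pair is *eligible* if its contribution is positive and both its endpoints have degree less than $k$. Ties are broken arbitrarily.

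**Algorithm 1** GM-M$(U,E_0)$

```
1: E ← E0;  k ← Δ(E0)
2: while Φ(E) > 0 do                        // phase k
3:     while some pair is eligible do
4:         add to E an eligible pair of largest contribution
5:     k ← k + 1
6: return E
```

At the end of phase $k$, all degrees are at most $k$.

## IV. Divide-and-Conquer for MinMax-TCO

### A. The Greedy Building Block

**Lemma 1** (Degree bound for GM-M). *For every initial edge set $E_0$ on $U$, Algorithm 1 returns a TCO on $U$ of maximum degree at most*

$$\Delta(E_0)+2D_{OPT}(U)\,\lceil\log_2(|U||T|)\rceil .$$

*Proof:* Let $H$ be a TCO on $U$ of maximum degree $D=D_{OPT}(U)$. If $D=0$, the deficit is zero from the start, so assume $D\ge1$. Consider a phase $k>\Delta(E_0)$ that starts with edge set $E$ and ends with $E'$. Adding the edges of $H$ to $E'$ one at a time would bring the deficit to zero. Contributions never increase, so $\Phi(E')\le\sum_{f\in H}c_{E'}(f)$.

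Let $f\in H$ have $c_{E'}(f)>0$. Then $f$ is eligible when the phase starts, because all degrees are below $k$, and it is not eligible when the phase ends. So the phase adds an edge that shares an endpoint with $f$. Charge $f$ to the first such edge $e$. When $e$ was chosen, $f$ was still eligible, so $e$ lowered the deficit by at least $c_{E'}(f)$. Each edge $e$ is charged at most $D$ times per endpoint. Hence

$$\Phi(E')\;\le\;\sum_{f\in H}c_{E'}(f)\;\le\;2D\,\big(\Phi(E)-\Phi(E')\big).\tag{1}$$

By (1), each such phase divides the deficit by at least $1+\frac1{2D}$, and $(1+\frac1{2D})^{2D}\ge2$. After at most $2D\lceil\log_2(|U||T|)\rceil$ such phases, the deficit is less than $1$ and the algorithm stops. ■

**Lemma 2** (Running time for GM-M). *Algorithm 1 runs in time $O(|U|^4|T|)$.*

*Proof:* Fewer than $|U|^2$ edges are added, and every phase after the first adds at least one. At each step, all components and contributions can be recomputed in time $O(|U|^2|T|)$. ■

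### B. Divide and Conquer Phases

For each topic, draw a path through its subscribers in $U$, in any order. Let $\mathrm{Paths}(U)$ be the union of these paths.

**Lemma 3** (Path overlay). *If every node of $U$ has at most $\eta$ topics, then $\mathrm{Paths}(U)$ is a TCO on $U$ of maximum degree at most $2\eta$.*

*Proof:* Each topic is connected by its own path, and a node lies on at most $\eta$ paths. ■

Lines 1–5 of Algorithm 2 are the divide and conquer phases. The parameters are a threshold $\eta>0$, an integer coverage factor $\lambda\ge1$, and the number of parts $p$, with $1\le p\le|L|$. (If $L$ is empty, the algorithm is just GM-M.)

**Algorithm 2** DCBR-M, corrected

```
1: B ← {v : |T_v| > η};  L ← V − B
2: split L at random into parts L_1, ..., L_p of size at most ⌈|L|/p⌉
3: for d = 1 to p do
4:     E_d ← GM-M(L_d, ∅)
5:     if Δ(E_d) > 2η then E_d ← Paths(L_d)
6:     R_d ← a representative set for L_d
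7: E_in ← E_1 ∪ ... ∪ E_p;  R ← R_1 ∪ ... ∪ R_p;  BR ← B ∪ R
8: E_BR ← GM-M(BR, edges of E_in inside BR)     // ∅ if BR is empty
9: return E_in ∪ E_BR
```

### C. Combine Phase

Lines 6–9 are the combine phase. Suppose a topic has $s\ge1$ subscribers in $L_d$ and also has a subscriber in $V\setminus L_d$. Then the representative set $R_d\subseteq L_d$ must contain at least $\min\{\lambda,s\}$ subscribers of that topic. As in [1], we build $R_d$ by repeatedly adding a new node that subscribes to the most topics whose quota is unmet.

Algorithm 2 differs from the pseudocode of [1] in three places.

- **(C1)** The fallback in line 5 is new. It changes nothing on a run in which every part has greedy degree at most $2\eta$.
- **(C2)** Representatives also cover topics that a part shares only with bulk nodes, and quotas are capped at $s$. Definition 2 of [1] provides for both, but its Algorithms 12 and 13 omit them.
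- **(C3)** Line 8 may use any pair in $BR$. Algorithm 12 of [1] excludes new pairs within one $R_d$, although its Lemma 6, invoked for this step, assumes that all pairs are available.

**Theorem 1** (Correctness, degree bound and running time for DCBR-M). *For every instance, every outcome of line 2 and every way of breaking ties, Algorithm 2*

*(a) outputs a TCO on $V$;*

*(b) yields maximum degree at most $4\eta+2D_{OPT}(BR)\lceil\log_2(|BR||T|)\rceil$, where the second term is $0$ if $BR$ is empty;*

*(c) runs in time $O\big(|T|((|B|+|R|)^4+|L|^4/p^3)\big)$.*

*Proof:* By Lemmas 1 and 3, each $E_d$ is a TCO on $L_d$, and $E_{BR}$ is a TCO on $BR$.

(a) Fix a topic $t$. If all its subscribers lie in one part $L_d$, then $E_d$ connects them. Otherwise, every part containing a subscriber of $t$ has one among its representatives. Every $t$-component of the output therefore meets $BR$, and $E_{BR}$ connects all subscribers of $t$ in $BR$.

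(b) The parts are disjoint, so line 5 and Lemma 3 give $\Delta(E_{in})\le2\eta$. Lemma 1 then gives $\Delta(E_{BR})\le2\eta+2D_{OPT}(BR)\lceil\log_2(|BR||T|)\rceil$. Add the two bounds.

(c) By Lemma 2, line 4 costs $O((|L|/p)^4|T|)$ for each of the $p$ parts. This also covers line 5 and the at most $|L_d|$ selections in line 6, which cost $O(|L_d||T|)$ each. Line 8 costs $O((|B|+|R|)^4|T|)$. Dividing the nodes and counting the subscribers of each topic costs $O((|B|+|L|)|T|)$, which is absorbed because $|L|\le|L|^4/p^3$. ■

### D. Further Consequences

Lemma 1 with $E_0=\emptyset$ is the $O(\log(|V||T|))$ approximation guarantee for GM-M. With general $E_0$, it is Lemma 6 of [1]. Neither statement needs any correction to the algorithm.

The algorithm DCB-M of [1] is the variant with $R_d=L_d$. Its output is $E_{BR}$ alone. With the fallback, its degree is therefore at most $2\eta+2D_{OPT}(V)\lceil\log_2(|V||T|)\rceil$, which is the bound in Lemma 12 of [1].

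If line 5 is omitted, Lemma 3 still gives $D_{OPT}(L_d)\le2\eta$, so Lemma 1 gives $\Delta(E_{in})\le4\eta\lceil\log_2(|L||T|)\rceil$. Theorem 1 then holds with $4\eta$ replaced by $8\eta\lceil\log_2(|L||T|)\rceil$. Likewise, for constant $\eta$, DCB-M has ratio $O(\log(|V||T|))$ even without the fallback.

## V. Why the Corrections Are Needed

We show that omitting any one of (C1)–(C3) breaks one of the guarantees, even if the other two corrections are kept.

### A. The Fallback

A binomial tree already contradicts Lemma 5 of [1] if ties are broken badly.

**Lemma 4** (Two topics per node). *For every $\ell\ge1$, there is an instance with $2^\ell$ nodes and at most two topics per node on which some run of GM-M from the empty edge set reaches degree $\ell$.*

*Proof:* The nodes are $0,\dots,2^\ell-1$, and the parent of $x>0$ is obtained by clearing the lowest $1$-bit of $x$. For each parent, create one topic whose subscribers are that node and its children. Two nodes share at most one topic, so all eligible pairs are tied.

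In phase $k=1,\dots,\ell$, join $x$ to its child $x+2^{k-1}$ for every multiple $x$ of $2^k$. By induction, both have degree $k-1$ and the child is still isolated in its parent's topic, so these disjoint pairs are eligible. Afterwards, every pair of positive contribution contains a node not yet joined to its parent. That node is a multiple of $2^k$ and has degree $k$, so the phase ends. Node $0$ finishes with degree $\ell$. ■

No choice of tie-breaking rule repairs the bound.

**Lemma 5** (Arbitrary tie-breaking). *For every $C>0$, there are an integer $\eta$ and an instance with at most $\eta$ topics per node and $|T|\le2^\eta$ on which every run of GM-M from the empty edge set reaches degree at least $C\eta$.*

*Proof:* Fix $h$ with $\sum_{w=3}^h1/w\ge3C+1$, and let $q$ be a large prime. Below, $o(1)$ refers to $q\to\infty$ with $h$ fixed. Put

$$\eta=3hq,\quad m=q^3,\quad a_w=\lfloor hq/w\rfloor,\quad \tau_w=a_3+\dots+a_{w-1},\quad K=\tau_{h+1}.$$

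Then $\tau_3=0$ and $K\ge hq(3C+1)-h\ge C\eta$.

*Nodes.* There are layers $N_3,\dots,N_{h+1}$, with $|N_3|=m^h$ and $|N_{w+1}|=2a_w|N_w|/m$. For $w\le h$, the size $|N_w|$ is divisible by $m^2$. Split $N_w$ into copies of the plane $\mathbb F_m^2$, and identify $N_{w+1}$ with the lines of these planes in $2a_w$ fixed directions. Call a line a *parent* of each of its points. Each node of $N_w$ has $2a_w$ parents, and each node of $N_{w+1}$ has $m$ children. Two nodes have at most one common parent, and are *siblings* if they have one.

*Topics.* Each $u\in N_{w+1}$ subscribes to $wq$ topics $(u,i,y)$ of its own, where $1\le i\le w$ and $y\in\mathbb F_q$. Label its children by the $q^3$ polynomials over $\mathbb F_q$ of degree at most $2$. The child labeled $P$ subscribes to the $w$ topics $(u,i,P(i))$.

Each node has at most $hq+2hq=\eta$ topics. Also, $|T|$ is polynomial in $q$, so $|T|\le2^\eta$ for large $q$. A node of $N_w$ shares $w$ topics with each parent, $w-1$ with each child, at most $2$ with each sibling, and none with any other node.

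*The run.* Fix any run, and regard phases after it stops as empty. Call $x\in N_w$ *good* if

1. at the end of phase $\tau_w$, it has exactly $\tau_w$ edges, all to its children; and
2. it is not joined to a parent by the end of phase $K$.

Let $g_w$ be the fraction of good nodes in $N_w$. Degrees are at most $K$ at the end of phase $K$. So for $w\le h$, condition 2 fails for at most $K|N_{w+1}|$ nodes of $N_w$, a fraction $2a_wK/m=o(1)$. It never fails in the top layer. In particular, $g_3=1-o(1)$.

Let $x\in N_w$ be good, with $w\le h$. By the end of phase $\tau_{w+1}$, it has at most $a_w$ edges to siblings. Each sibling has just one parent in common with $x$. Hence $x$ has at least $a_w$ parents $u$ such that, at that time, $x$ is adjacent neither to $u$ nor to a child of $u$. For such a $u$, the node $x$ is isolated in the $w$ topics they share. The pair $ux$ therefore has contribution $w$ throughout phases $1,\dots,\tau_{w+1}$.

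Consider any one of these phases, say phase $k$. The pair $ux$ is eligible at its start. While $ux$ is eligible, only edges of contribution at least $w$ are added. None of them meets $x$, since such an edge would lead to a parent of $x$. So $ux$ stays eligible until $u$ reaches degree $k$, and the phase cannot end before then. Moreover, every edge that $u$ receives in the phase has contribution at least $w\ge3$, and so leads to a child or a parent of $u$. Thus $u$ is good whenever it satisfies condition 2.

There are at least $a_wg_w|N_w|$ such pairs $ux$, and each $u$ lies in at most $m$ of them. They involve at least $a_wg_w|N_w|/m=g_w|N_{w+1}|/2$ distinct parents. Hence $g_{w+1}\ge g_w/2-o(1)$, and $g_{h+1}\ge2^{2-h}-o(1)>0$ for large $q$. A good node of $N_{h+1}$ reaches degree $K\ge C\eta$. ■

Now add to this instance two bulk nodes that subscribe to the same $\eta+1$ new topics, and take $p=1$. Then $R=\emptyset$, $|BR|=2$ and $D_{OPT}(BR)=1$, so the degree bound of [1] reads $O(\eta)$. Without line 5, every run has degree at least $C\eta$, and $C$ is arbitrary.

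### B. The Combine Phase

For (C2), take $\eta=p=1$, a lightweight node with subscription $\{t\}$, and a bulk node with subscription $\{t,t'\}$. The printed algorithm selects no representative and leaves $t$ disconnected.

For (C3), take $\eta=p=2$ and $\lambda=1$, with no bulk nodes. Consider the following partition, which line 2 produces with positive probability.

- $L_1$ contains, for $1\le i\le n$, a node $r_i$ with subscription $\{t,s_i\}$ and a node $x_i$ with subscription $\{t\}$.
- $L_2$ contains, for $1\le i\le n$, a node $y_i$ with subscription $\{s_i\}$ and a node $z_i$ with subscription $\{t\}$.

On $L_1$, GM-M may add the edges $r_ix_i$ in phase 1 and the edges $x_ir_{i+1}$ in phase 2. The representatives are all the $r_i$, all the $y_i$ and one $z_j$, and no edge of $E_{in}$ joins two of them. If pairs within $R_1$ are excluded, line 8 can connect topic $t$ only by joining $z_j$ to every $r_i$. This gives degree at least $n$. But $D_{OPT}(BR)\le4$ by Lemma 3, so the claimed bound is $O(\log n)$.

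## VI. Conclusions

The logarithmic guarantee for GM-M follows from inequality (1), which charges a whole optimal overlay to one greedy phase. Together with one path per topic, it yields the correctness, degree and running time bounds of [1] for DCBR-M with corrections (C1)–(C3). Those guarantees do not all hold for the pseudocode as printed. Our counterexamples are worst-case constructions and do not bear on the experiments reported in [1].

## References

[1] C. Chen, R. Vitenberg, and H.-A. Jacobsen, "Scaling construction of low fan-out overlays for topic-based publish/subscribe systems," version 1.1, Dec. 2010. All lemma and algorithm numbers cited refer to this version.

[2] M. Onus and A. W. Richa, "Minimum maximum-degree publish-subscribe overlay network design," *IEEE/ACM Trans. Networking*, vol. 19, no. 5, pp. 1331–1343, 2011. Preliminary version in *INFOCOM'09*.

[3] G. Chockler, R. Melamed, Y. Tock, and R. Vitenberg, "Constructing scalable overlays for pub-sub with many topics: Problems, algorithms, and evaluation," in *PODC'07*.

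[4] J. Hosoda, J. Hromkovič, T. Izumi, H. Ono, M. Steinová, and K. Wada, "On the approximability and hardness of minimum topic connected overlay and its special instances," arXiv:1107.2443, 2011.

[5] C. Chen, Y. Tock, and H.-A. Jacobsen, "Overlay design for topic-based publish/subscribe under node degree constraints," in *ICDCS'16*.

[6] D. Avis, "A survey of heuristics for the weighted matching problem," *Networks*, vol. 13, 1983.

[7] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, 1978.

[8] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[9] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.
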